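# LATE EVIDENCE KEEPS HISTORIES APART: A SHORT PROOF OF THE DELAY–RESOLUTION LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A filter that accepts late observations must remember more than its current belief. Anonymous (2026) determined how much more for positive, invertible $K$-state models with bounded, locally rich evidence. At delay $D$ and accuracy $\epsilon$, the optimal number of bits is

$$B^\star_\epsilon(D)=\Theta\big((K-1)\min\{D+1,\log(1/\epsilon)\}\log(1/\epsilon)\big),$$

and a continuous exact state needs $(K-1)(D+1)$ coordinates. The original converse builds a high-dimensional response chart and estimates the volume of its image. We prove the whole theorem, under the same hypotheses, from two inequalities about a single filter step. A step always contracts the gap between two beliefs, which gives the upper bound. A suitable late message always preserves a fixed fraction of the gap, whatever on-time evidence comes next. This makes an ordinary grid of on-time observations a packing, which gives the lower bound.

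## 1 INTRODUCTION

On-time evidence can hide a difference. Two filters may disagree at one time and agree at the next, because their next observations compensate exactly. A memory lower bound has to show that late evidence can expose such a difference and carry it to the present.

Two states are enough to see how. Suppose the chain flips with probability $1/4$, so that prediction sends odds $o$ to $(3o+1)/(o+3)$. One history starts at odds $1$ and then sees likelihood ratio $1$. Another starts at odds $3$ and then sees ratio $3/5$. Both end at odds $1$. A late ratio $1/3$ about the first time does not separate them either, since both then end at $3/5$. A late ratio $3$ does: it gives $5/3$ and $7/5$. The third attempt had to succeed, because the final odds are a Möbius function of the late ratio, and three values determine such a function. With $K$ states, $K+1$ attempts suffice.

> **What this paper proves**
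>
> **Target.** We reprove Theorem 3 of Anonymous (2026) in full: both bit bounds for every delay, and the exact dimension.
>
> **Upper bound.** Store the most recent log-likelihoods on one fixed grid, and replace the older ones by zero.
>
> **Lower bound.** Start where two histories first differ. At each step, send the late message that best keeps them apart.
>
> **Prerequisites.** The bit bounds use linear algebra and the mean value inequality. The dimension statement also uses invariance of domain. No lemma of the original paper is assumed.

## 2 RELATED WORK

Table 1: **The new proof analyzes one time step.** The original converse analyzes a map of the whole retained window.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Observability | analyticity, kernel intersection, finite probe cover | one matrix identity |
| Reaching the present | Jacobian products, singular value decompositions | a greedy choice at each step |
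| Injectivity | second-derivative bounds on shrinking cubes, backward substitution | look at the first difference |
| Counting | determinant bound, change of variables, metric transfer | count grid points |
| Finite code | cut belief, Doob transforms, tilt telescope | one geometric series |
| Exact state | node marginals, strict convexity | the fields themselves |

**The memory law.** The problem, the theorem and the response-packing principle are due to Anonymous (2026), whose proof is the only earlier one we know. The idea of quantizing a recent suffix is also theirs. The packing principle is a metric form of the distinguishability argument of Nerode (1958). The original converse separates histories with at most one late message. Ours sends up to one per timestamp, as the theorem permits, and this freedom is the main source of the simplification.

**Contraction and projective geometry.** Contraction of positive matrices in Hilbert's metric goes back to Birkhoff (1957), and the projective view of filtering is standard (Le Gland & Oudjane, 2004; Carli & Sepulchre, 2015). Feng & Meng (2026) sum rounding errors geometrically for in-order filtering, as we do in Section 4. Identity (4) below is the classical reconstruction of a projective map from a frame. Its planar case is the four-point method of image warping (Heckbert, 1989). Our contribution is to use this identity to keep a gap open, and to iterate.

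**Memory for future updates.** Jenkinson Alvarez (2026) recovers hidden statistics of regression and attention from their responses to one new observation, then applies invariance of domain. Zhang et al. (2026) bound the memory needed to correct a set of candidate scenes. The order $\log^2(1/\epsilon)$ also appears as the metric entropy of systems with exponentially fading memory (Hutter et al., 2022; Pan et al., 2024). We use none of these results.

## 3 CORRECTABLE STATES

Let $K\ge2$ and $q=K-1$, and number the times in the delay window $0,\dots,D$. We view $u\in\mathbb R^q$ as a function on $\{1,\dots,K\}$ with $u(K)=0$. Let $\sigma(u)$ be the probability vector proportional to $e^{u}$. For any positive vector $p$, let $\lambda(p)=\log(p/p(K))$.

**The model.** The transition matrix $P$ is positive, invertible and row stochastic. In logits, prediction is $F(r)=\lambda(P^\top\sigma(r))$. Three bounded subsets of $\mathbb R^q$ describe the evidence:

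- a nonempty set $\mathcal I$ of initial logits;
- a set $\mathcal O$ of on-time fields (reduced log-likelihoods), containing a neighborhood of $0$;
- a set $\mathcal V$ of late fields, with nonempty interior.

A *history* is a tuple $\theta=(\theta_0,\dots,\theta_D)$ with $\theta_0\in\mathcal I+\mathcal O$ and $\theta_1,\dots,\theta_D\in\mathcal O$. A *late message* $(i,v)$, with $i<D$ and $v\in\mathcal V$, adds $v$ to $\theta_i$. A word $w$ of messages is *legal* if its timestamps are distinct, and $\theta^w$ denotes the updated tuple.

Any tuple $\theta$ defines the path posterior

$$\pi_\theta(y_0,\dots,y_D)\propto\prod_{i=0}^De^{\theta_i(y_i)}\prod_{i=1}^DP(y_{i-1},y_i).$$

Its terminal marginal $b(\theta)$ is given by the forward filter:

$$r_0=\theta_0,\qquad r_{i+1}=F(r_i)+\theta_{i+1},\qquad b(\theta)=\sigma(r_D).\tag{1}$$

Conversely, $\theta$ can be read from $\pi_\theta$. Divide out the transition factors, and change entry $i$ of the path $(K,\dots,K)$ to $y$; this multiplies its weight by $e^{\theta_i(y)}$. Both directions are continuous, so we identify posteriors with tuples.

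A *recursive state* has an encoder $E$, a deterministic update $\delta_e$ for each message $e$, and a decoder $d$.

**Definition 1 (Exact dimension).** The state is *exact* if $E(\theta^e)=\delta_e(E(\theta))$ and $d(E(\theta))=b(\theta)$ for every reachable tuple $\theta$ and legal next message $e$. The *continuous exact dimension* is the least $k$ for which some exact state has a continuous encoder into $\mathbb R^k$.

**Definition 2 (Stored bits).** The state is *$\epsilon$-accurate* if $\mathrm{TV}\big(b(\theta^w),d(\delta_w(E(\theta)))\big)\le\epsilon$ for every history $\theta$ and legal word $w$. We write $B^\star_\epsilon(D)$ for the least $B$ such that some $\epsilon$-accurate state takes at most $2^B$ values.

**Accounting.** Prefixes of legal words are legal, so Definition 2 requires accuracy after each arrival. As in the original theorem, only the stored value is charged, and legality is enforced externally.

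**Proposition 1 (Merged histories).** *If an $\epsilon$-accurate state encodes histories $\theta,\theta'$ alike, then $\mathrm{TV}(b(\theta^w),b(\theta'^w))\le2\epsilon$ for every legal $w$. For an exact state the distance is zero.*

*Proof.* The two runs produce the same output after $w$, and it is within $\epsilon$ of both beliefs. An exact state has $\epsilon=0$. □

**Measuring gaps.** We use the norm $\|u\|=\max_yu(y)-\min_yu(y)$. Since $u(K)=0$, it dominates every $|u(y)|$. Let $H\ge1$ bound this norm on $\mathcal I+\mathcal O$, $\mathcal O$ and $\mathcal V$, and put

$$m=\min_{y,z}P(y,z),\qquad R=2H+\log(1/m),\qquad\mathcal B=\{r:\|r\|\le R\}.$$

Predicted probabilities lie in $[m,1]$, so $\|F(r)\|\le\log(1/m)$ for all $r$. Hence (1) stays in $\mathcal B$ whenever all blocks have norm at most $2H$, and in particular after any legal word. For $r,r'\in\mathcal B$,

$$\mathrm{TV}(\sigma(r),\sigma(r'))\le\|r-r'\|\le2Ke^R\,\mathrm{TV}(\sigma(r),\sigma(r')).\tag{2}$$

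The first inequality follows from $\sigma(r')\ge e^{-\|r-r'\|}\sigma(r)$. For the second, all probabilities are at least $1/(Ke^R)$, so corresponding log-probabilities differ by at most $Ke^R\,\mathrm{TV}$.

## 4 WHY A SHORT SUFFIX IS ENOUGH

**Lemma 1 (Gaps contract).** *With $\kappa=1-m/(Ke^R)$, we have $\|F(r)-F(r')\|\le\kappa\|r-r'\|$ on $\mathcal B$.*

*Proof.* Up to a constant independent of $z$, entry $z$ of $DF(r)u$ is the average of $u(y)$ with weights proportional to $e^{r(y)}P(y,z)$. The value $u(K)=0$ has weight at least $1-\kappa$, so every such average lies in $[\kappa\min u,\kappa\max u]$. Thus $\|DF(r)u\|\le\kappa\|u\|$. Now integrate along a segment in the convex set $\mathcal B$. □

**Theorem 1 (Upper bound).** *There is a model-dependent $C$ such that $B^\star_\epsilon(D)\le Cq\min\{D+1,x\}x$ for all $D\ge0$ and $0<\epsilon\le1/2$, where $x=\log(1/\epsilon)$.*

*Proof.* By (1), (2) and Lemma 1, any two tuples with blocks of norm at most $2H$ satisfy

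$$\mathrm{TV}(b(\theta),b(\hat\theta))\le\sum_{i=0}^D\kappa^{D-i}\|\theta_i-\hat\theta_i\|.\tag{3}$$

Put $\Delta=(1-\kappa)\epsilon/6$. Let $L$ be the least integer with $H\kappa^L\le\Delta$, and let $n=\min\{D+1,L\}$. Write $[u]$ for $u$ with each coordinate rounded toward zero to a multiple of $\Delta$. Then $\|[u]\|\le\|u\|$ and $\|u-[u]\|\le2\Delta$.

Store $[\theta_i]$ for the last $n$ times. On a message $(i,v)$, add $[v]$ to block $i$ if that block is stored, and otherwise do nothing. To decode, set the missing blocks to zero and run (1).

After any legal word, each stored block is a grid point of norm at most $2H$, with error at most $4\Delta$. Each missing block has error at most $2H$ and age $D-i\ge L$. By (3), the output error is at most

$$\frac{4\Delta+2H\kappa^L}{1-\kappa}\le\epsilon.$$

At most $(1+4H/\Delta)^{qn}$ stored values occur, and both $L$ and $\log(1+4H/\Delta)$ are $O(x)$. □

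With $H$ doubled, the same code can start from a posterior that has already absorbed late messages.

## 5 WHY THE SUFFIX MUST BE KEPT

### 5.1 THE MATCHING LAW

In the next lemma, $r,r'$ are the current logits of two filters and $t,t'$ are their next on-time fields. These fields may differ, and may be chosen to cancel the gap.

**Lemma 2 (Gaps can be kept open).** *There is a constant $\Lambda$ such that, for all $r,r',t,t'\in\mathcal B$, some $v\in\mathcal V$ satisfies*

$$\big\|\big(F(r+v)+t\big)-\big(F(r'+v)+t'\big)\big\|\ge\|r-r'\|/\Lambda.$$

*Proof.* We recover $r$ from $K+1$ responses by a formula that does not involve $t$.

The set $\sigma(\mathcal V)$ contains a nonempty, convex, relatively open subset of the simplex. It therefore contains a basis $g_1,\dots,g_K$ of $\mathbb R^K$ together with its mean $g_0$. For $k=0,\dots,K$, put

$$v_k=\lambda(g_k)\in\mathcal V,\qquad s_k=F(r+v_k)+t,\qquad p_k=\sigma(s_k).$$

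The invertible matrix $N=\operatorname{diag}(e^t)P^\top\operatorname{diag}(e^r)$ satisfies $Ng_k=\gamma_kp_k$ with normalizers $\gamma_k>0$. Write $G=[g_1\cdots g_K]$, $W=[p_1\cdots p_K]$ and $\gamma=(\gamma_1,\dots,\gamma_K)^\top$. Then $NG=W\operatorname{diag}(\gamma)$, so $W$ is invertible. Averaging the columns gives $\gamma_0p_0=W\gamma/K$. Hence

$$W\operatorname{diag}(W^{-1}p_0)\,G^{-1}=\frac{N}{K\gamma_0}.\tag{4}$$

The last row of $N$ has entries $P(y,K)e^{r(y)}$. So we obtain $r$ by taking the last row of the left side, dividing entry $y$ by $P(y,K)$, and applying $\lambda$.

This writes $r=\Psi(s_0,\dots,s_K)$ for a fixed map $\Psi$. It is smooth on the open set where $W$ is invertible and the left side of (4) has positive entries. The tuples arising from $(r,t)\in\mathcal B^2$ form a compact subset of that set. A smooth map is Lipschitz on any compact subset of its open domain: use the mean value inequality for nearby points and boundedness for distant ones. Therefore $\|r-r'\|\le\Lambda\max_k\|s_k-s'_k\|$, where $s'_k=F(r'+v_k)+t'$. Take $v=v_k$ for a maximizing $k$. □

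Enlarge $\Lambda$ so that $\Lambda\ge2Ke^R$.

**Lemma 3 (The first difference reaches the present).** *If histories $\theta,\theta'$ first differ at time $j$, then some legal word $w$ gives*

$$\mathrm{TV}(b(\theta^w),b(\theta'^w))\ge\Lambda^{-(D-j+1)}\|\theta_j-\theta'_j\|.$$

*Proof.* Run (1) on both histories. At time $j$ the logits differ by exactly $\theta_j-\theta'_j$. For $i=j,\dots,D-1$ in turn, apply Lemma 2 to the two logits at time $i$, computed with the messages chosen so far, and to the fields $\theta_{i+1},\theta'_{i+1}$. Append the resulting message $(i,v)$ to $w$. Each of these $D-j$ steps loses at most a factor $\Lambda$ in the gap, and (2) loses at most one more. □

**Theorem 2 (Matching law; Anonymous, 2026, Theorem 3).** *For every model of Section 3, the continuous exact dimension is $q(D+1)$. Moreover, there are model-dependent $c,C,\epsilon_0>0$ such that, for all $D\ge0$ and $0<\epsilon<\epsilon_0$,*

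$$cq\min\{D+1,x\}\,x\le B^\star_\epsilon(D)\le Cq\min\{D+1,x\}\,x,\qquad x=\log(1/\epsilon).$$

*Proof.* Fix $a\in\mathcal I$ and $\rho>0$ with $[0,\rho]^q\subset\mathcal O$. Each $u\in[0,\rho]^{q(D+1)}$ gives a history $\theta(u)=(a+u_0,u_1,\dots,u_D)$. By Lemma 3, any $u\ne u'$ admit an index $j$ and a legal word $w$ with

$$\mathrm{TV}\big(b(\theta(u)^w),b(\theta(u')^w)\big)\ge\Lambda^{-(D-j+1)}\|u_j-u'_j\|>0.\tag{5}$$

*Bits.* Theorem 1 is the upper bound. For the lower bound, take

$$\epsilon_0=\min\{\Lambda^{-2},(\rho/3)^4\},\qquad n=\min\Big\{D+1,\Big\lfloor\frac{x}{2\log\Lambda}\Big\rfloor\Big\},$$

so that $\Lambda^{-n}\ge\sqrt\epsilon$. Consider the points $u$ of the cube whose coordinates are multiples of $3\sqrt\epsilon$ and vanish outside the last $n$ blocks. For any two of them, the bound in (5) is at least $\Lambda^{-n}\cdot3\sqrt\epsilon\ge3\epsilon$. By Proposition 1, they all receive different codes. There are at least $(\rho/(3\sqrt\epsilon))^{qn}\ge\epsilon^{-qn/4}$ such points, so

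$$B^\star_\epsilon(D)\ge\frac{qnx}{4}\ge\frac{q\min\{D+1,x\}\,x}{16\log\Lambda}.$$

*Dimension.* The tuple $\theta$ itself is a continuous exact state with $q(D+1)$ coordinates. Conversely, by (5) and Proposition 1, any continuous exact encoder into $\mathbb R^k$ gives a continuous injection $u\mapsto E(\theta(u))$ of the cube. By Brouwer's invariance of domain, a nonempty open subset of $\mathbb R^\ell$ has no continuous injection into $\mathbb R^k$ when $k<\ell$ (Hatcher, 2002, Theorem 2B.3). Hence $k\ge q(D+1)$. □

### 5.2 SUPPORT: FINITE LATE ALPHABETS

The proof of the main theorem is complete. The next two statements replace the assumption that $\mathcal V$ has interior, and keep all the others.

**Corollary 1 (Invertible late channels).** *Theorem 2 holds if the late sensor has $K$ outcomes and a positive, invertible channel matrix.*

*Proof.* Interior was used only to choose the vectors $g_k$ in Lemma 2, and they need not be normalized. Take $g_k(y)=\Pr(\text{outcome }k\mid y)$ for $1\le k\le K$. These vectors form a basis with constant mean. Thus $v_0=0$, which is realized in Lemma 3 by sending no message. □

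Anonymous (2026, Proposition 2) also obtains the law from a determinant condition on one late outcome, imposed at the stationary logit. The same grid count covers that case.

**Proposition 2 (One late outcome).** *Theorem 2 holds if $\det[DF(r+v)-DF(r)]\ne0$ for some $v\in\mathcal V$ and some $r\in\mathbb R^q$.*

Appendix A gives the proof.

**Takeaway and scope.** Prediction shrinks a gap by a fixed factor, and well-chosen late evidence limits the loss to another fixed factor. So order $\log(1/\epsilon)$ timestamps matter, each at a cost of order $q\log(1/\epsilon)$ bits. As in the original theorem, the constants depend on the model. We have not revisited that paper's separate results on genericity, uniformity in $K$, or online operation.

## A SEPARATION WITH ONE LATE OUTCOME

We prove Proposition 2. The upper bounds did not use the interior of $\mathcal V$, and the lower bounds used only a continuous family of histories satisfying (5). It suffices to build such a family. We borrow from Anonymous (2026, Appendix C) the idea of using the filter logits as coordinates and reading them from newest to oldest.

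**Local inverses.** Put $J(r)=F(r+v)-F(r)$, and choose $\eta>0$ with $\{\|u\|\le3\eta\}\subset\mathcal O$. The real-analytic function $\det DJ$ is not identically zero, so it is nonzero on a dense set. Choose a finite subset $S$ of that set that comes within $\eta$ of every point of $\mathcal B$. The inverse function theorem gives $\rho\in(0,\eta]$ and $\Lambda\ge2Ke^R$ such that

$$\|u-u'\|\le\Lambda\|J(s+u)-J(s+u')\|\qquad(s\in S,\ u,u'\in[0,\rho]^q).\tag{6}$$

The map $F$ has the left inverse $\lambda\circ(P^\top)^{-1}\circ\sigma$, which is smooth near the compact set $F(\mathcal B)$. After enlarging $\Lambda$,

$$\|r-r'\|\le\Lambda\|F(r)-F(r')\|\qquad(r,r'\in\mathcal B).\tag{7}$$

**The family.** Fix $a\in\mathcal I$. Pick $s_0\in S$ within $\eta$ of $a$, and then each $s_i\in S$ within $\eta$ of $F(s_{i-1})$. For $u\in[0,\rho]^{q(D+1)}$, set

$$r_i=s_i+u_i,\qquad\theta_0=r_0,\qquad\theta_i=r_i-F(r_{i-1})\quad(i\ge1).$$

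Each $s_i$ and $r_i$ lies in $a+\mathcal O$ or in $F(\mathbb R^q)+\mathcal O$, hence in $\mathcal B$. We have $\|\theta_0-a\|\le2\eta$, and Lemma 1 gives $\|\theta_i\|\le3\eta$ for $i\ge1$. So $\theta(u)$ is a history, continuous in $u$, with filter logits $r_i$.

**Separation.** Let $j$ be the last index with $u_j\ne u'_j$. If $j=D$, the empty word satisfies (5), by (2). Otherwise send the single message $(j,v)$. Since $r_{j+1}=r'_{j+1}$, the revised logits at time $j+1$ are $r_{j+1}+J(r_j)$ and $r_{j+1}+J(r'_j)$. By (6), they differ by at least $\|u_j-u'_j\|/\Lambda$. The two histories have the same fields after time $j+1$, so by (7) each of the remaining $D-j-1$ steps loses at most a factor $\Lambda$. A final use of (2) gives (5). □
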